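# Enumeration and identification of typical NFA languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular languages cannot be identified from positive examples, so one looks for subclasses that can, such as the families of biRFSA languages defined by Latteux, Lemay, Roos and Terlutte. We determine how large such a subclass can be when languages are counted by the size of their nondeterministic automata (NFAs). Fix an alphabet of $k\ge3$ letters. We prove that the NFAs with $n$ states and one initial state recognize $(2k+o(1))\,n\,2^{(k-1)n^2}$ languages. Almost all of them are biRFSA languages with a unique minimal NFA, and one algorithm identifies almost all of them from positive data, with polynomial time and samples. If several initial states are allowed, the number of languages becomes $2^{(k-1)n^2+(4+o(1))\log_2^2n}$ and the conclusions are reversed. Almost none of these languages is biRFSA, and a family identifiable from polynomial samples contains almost none of them, even when negative examples are available.

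## 1 Introduction

This article deals with identification in the limit from positive examples [9]: a learner receives words of an unknown language and must be correct once it has seen enough of them. We use the formulation by characteristic samples [5,15], and we measure a language by its smallest NFA.

**Definition 1** *A family of regular languages is* polynomially identifiable from positive data *if there is a polynomial-time algorithm, mapping finite sets of words to NFAs, with the following property. Every $L$ in the family has a* characteristic sample *$S_L\subseteq L$, of total length polynomial in the number of states of a minimal NFA for $L$, such that the output on $S$ recognizes $L$ whenever $S_L\subseteq S\subseteq L$.*

The whole class of regular languages is not identifiable from positive data, whatever the resources [9]. Even with negative examples, NFAs have no polynomial characteristic samples [5]. On the other hand, Angluin [2] showed how to identify the bideterministic languages.

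Residual finite state automata (RFSAs) [6] extend part of the deterministic theory to NFAs. An RFSA whose reverse is an RFSA is called a biRFSA, and a biRFSA language has a canonical minimal NFA [16,18]. Latteux, Lemay, Roos and Terlutte [15] observed that biRFSA languages are not identifiable, and found a polynomially identifiable subfamily, the ordered biRFSA languages. Their work suggests two questions. How restrictive is it to be biRFSA? And how large a part of the regular languages can be polynomially identified?

Random automata do not answer these questions, because almost every NFA accepts all words of length at least two [4]. One has to count languages. Let $\mathcal L_n$ be the set of languages recognized by $n$-state NFAs over $k$ letters, and let $\mathcal L^1_n$ be the set of those recognized with a single initial state. The corresponding count for deterministic automata is known asymptotically [3]. For NFAs, the best published bounds that we know are those of Domaratzki, Kisman and Shallit [7]:
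$$n\,2^{(k-1)n^2}\le|\mathcal L^1_n|\le(2n-1)2^{kn^2}+1 .$$
Lee and Shallit [17] describe the problem of finding good bounds as seemingly very difficult.

The aim of this article is to solve the counting problem and to answer both questions for every $k\ge3$. We prove that $|\mathcal L^1_n|\sim2kn\,2^{(k-1)n^2}$, and that one polynomially identifiable family of biRFSA languages contains almost all of $\mathcal L^1_n$ (Theorem 19). We then prove that $\log_2|\mathcal L_n|=(k-1)n^2+(4+o(1))\log_2^2n$, and that the biRFSA languages, as well as every polynomially identifiable family, form a vanishing part of $\mathcal L_n$ (Theorem 21). Both results come from a description of the automata of almost all languages, in the spirit of the description of almost all partial orders by Kleitman and Rothschild [13].

## 2 Preliminaries

The alphabet $\Sigma$ is fixed and has $k\ge3$ letters. We write $N=(k-1)n^2$. Asymptotic statements refer to $n\to\infty$, and *almost all* means a proportion $1-o(1)$. Logarithms are in base 2 and $h$ is the binary entropy function. The positive constants $\kappa$ and $C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $k$.

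An automaton has a set $Q$ of $n$ states, initial and final sets $I,F\subseteq Q$, and a Boolean transition matrix $M_c$ for each letter $c$. For a word $u$, $M_u$ is the corresponding product. For $S\subseteq Q$, we write $SM$ for the set of successors of $S$ under $M$ and $MS$ for its set of predecessors. The sets $IM_u$ are *reachable* and the sets $M_vF$ are *co-reachable*.

The *rows* of the automaton are $I$ and the sets $pM_c$. Its *columns* are $F$ and the sets $M_cq$. Rows and columns are called *lines*, and lines in different positions are counted separately even when they are equal as sets. Every reachable set is a union of rows. Reversing the automaton exchanges rows and columns, so each statement has a *dual*.

A residual $u^{-1}L$ is *prime* if it is nonempty and is not a union of other residuals. An automaton for $L$ is an RFSA if the language accepted from each state is a residual of $L$. The canonical RFSA of $L$ has one state for each prime residual [6]. If $L$ is recognized by a biRFSA, then its canonical RFSA is a minimal NFA [16].

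**Definition 2** *An automaton is* saturated *if adding any transition changes its language. A set of $n$-state automata is* negligible *if its members recognize $o(2^N)$ languages in all.*

Every automaton can be saturated without changing its language, $I$ or $F$.

**Lemma 3** *In a saturated automaton, the complement of each column $M_cq$ is a union of reachable sets, hence of rows.*

**PROOF.** Let $p\notin M_cq$. If every reachable set containing $p$ met $M_cq$, then adding the transition $(p,c,q)$ would change no set $IM_u$, by induction on $u$. It would therefore not change the language. □

If the rows of an $n\times n$ Boolean matrix $K$ have $2^{n-d}$ distinct unions, the empty one included, we call $d=d(K)\ge0$ the *defect* of $K$.

**Lemma 4** *If $t$ rows of $K$ contain, one each, $t$ disjoint pairs of states, then $d(K)\ge\kappa t$. Moreover, there is a set $X$ of $O(d(K))$ states such that the restriction of $K$ to $Q\setminus X$ is a partial injection.*

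**PROOF.** Let $Z$ be uniformly distributed among the unions of rows, and let $Y=\{p\mid pK\subseteq Z\}$. Each of $Y,Z$ determines the other, so both have entropy $n-d(K)$.

If $pK$ contains $q\ne q'$, the indicator variables satisfy $Y_p\le Z_qZ_{q'}$. Then $Y_p$ and $(Z_q,Z_{q'})$ cannot both be uniform. By compactness, their entropies add up to at most $3-2\kappa$, for an absolute constant $\kappa>0$. Subadditivity of entropy gives $2(n-d(K))\le2n-2\kappa t$.

The complement of $Y$ is the union of the columns $Kq$ with $q\notin Z$. So there are at least as many unions of columns as of rows, and by symmetry $K$ and its transpose have the same defect, a classical fact [12]. Take a maximal family of rows and pairs as in the statement, and a maximal family for the transpose. The set $X$ of all states involved has the required property. □

We also use three standard estimates.

- An $m$-element set has at most $2^{h(\alpha)m}$ subsets of size at most $\alpha m$, for $\alpha\le1/2$.
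- The integer $n$ has $2^{O(\sqrt n)}$ partitions. Hence there are $2^{O(\sqrt n)}$ partial injections of $n$ points up to renaming.
- An $n\times n$ Boolean matrix has $2^{o(n)}$ distinct powers. Indeed its powers are periodic from exponent $(n-1)^2+1$ on, with a period at most the largest order of a permutation of $n$ points [12], which is $2^{O(\sqrt{n\log n})}$.

## 3 Definition of cyclic automata

The known lower bounds come from letting one letter run through the states and choosing the other letters freely [7,10]. We need a slightly larger family.

**Definition 5** *An automaton is $a$-*cyclic *if its states can be numbered $0,\dots,n-1$ so that $I=\{0\}$, $F=\{f\}$ for some $f$, and the $a$-transitions are $p\to p+1 \bmod n$, possibly together with the* chord *$n-1\to f+1$ when $f\le n-2$. The transitions on the other letters are arbitrary. An automaton, and its language, are* cyclic *if the automaton is $a$-cyclic for some letter $a$.*

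**Example 6** *There are $2n-1$ choices for $f$ and the chord. For $n=3$, the corresponding languages $L\cap a^*$ are $(a^3)^*$, $a(a^3)^*$ and $a^2(a^3)^*$ without chord, and $(a^3(a^2)^*)^*$ and $a(a^3a^*)^*$ with chord.*

Put $u_p=a^p$ and $v_q=a^{(f-q)\bmod n}$. Only $n-1$ can have two $a$-successors, and only $f+1$ can have two $a$-predecessors. Therefore
$$IM_{u_p}=\{p\},\qquad M_{v_q}F=\{q\}.$$
So a cyclic automaton is a biRFSA, with characteristic couples $[u_p,v_p]$ in the sense of [15]. It is even biseparable in the sense of [16], where the uniqueness in the next lemma is proved for all biseparable automata. We recall the short argument.

**Lemma 7** *An $n$-state cyclic automaton is, up to renaming, the only NFA with at most $n$ states for its language. These automata recognize $k(2n-1)2^N-o(2^N)$ languages.*

**PROOF.** We have $u_pv_q\in L$ if and only if $p=q$. In any NFA $B$ for $L$, let $\varphi(p)$ be the state reached after $u_p$ on some accepting path for $u_pv_p$. If $u_p$ reaches $\varphi(q)$, or if $v_p$ is accepted from $\varphi(q)$, then $p=q$. So $\varphi$ is injective, and it is bijective if $B$ has at most $n$ states. Then $(\varphi(p),c,\varphi(q))$ is a transition exactly when $u_pcv_q\in L$. Similarly, $\varphi(p)$ is initial exactly when $v_p\in L$, and final exactly when $u_p\in L$.

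For a fixed letter $a$ the numbering of the states is forced, so we get $(2n-1)2^N$ different languages. Up to renaming, only $2^{N-n^2+O(n\log n)}$ automata are cyclic for two letters. □

## 4 Polynomial identification of almost all cyclic languages

Let $W_m$ be the set of words of length at most $4m$ of the form $c^ibc^j$, with $c\in\Sigma$ and $b\in\Sigma\cup\{\varepsilon\}$. It has $O(m^2)$ elements. The learner does not know the number of states, so we must make sure that it does not stop at a smaller automaton.

**Definition 8** *A cyclic language $L$ with $n$ states is* plain *if no cyclic language $L'\ne L$ with $m\le n$ states satisfies both $L'\cap W_m=L\cap W_m$ and $L\cap W_n\subseteq L'$.*

**Lemma 9** *Almost all cyclic languages with $n$ states are plain.*

**PROOF.** Fix $a$ and choose an $a$-cyclic automaton uniformly. With probability $1-o(1)$, we have $f\ge\sqrt n$ and $M_b^2$ is the all-one matrix for every $b\ne a$. Assume this, and let $L'$ satisfy the two conditions. Since $a^f\in L'$, some $a^j$ with $j<m$ is in $L'$, hence in $L$. Thus $m>f\ge\sqrt n$.

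Suppose $m<n$. The words $a^iba^j$ with $b\ne a$ and $0\le i,j\le m$ lie in $W_m$, and they belong to $L$ independently with probability $1/2$. So such an $L'$ exists with probability at most
$$\sum_{m>\sqrt n}2km\,2^{(k-1)(m^2-(m+1)^2)}=o(1).$$

Suppose $m=n$ and $L'$ is $c$-cyclic. Then $L'$ contains exactly one word $c^j$ with $j<n$. As $b^2,b^3\in L$ for $b\ne a$, we get $c=a$, and this word determines $f$. When $f\le n-2$, the chord is present if and only if $a^{2n-1}$ is accepted. The words $u_pbv_q$ determine the other transitions. Hence $L'=L$. □

**Proposition 10** *The plain cyclic languages are polynomially identifiable from positive data, with $S_L=L\cap W_n$.*

**PROOF.** The algorithm is the following.

```
for m := 1 to the greatest length of a word of S
  for each letter a and each of the 2m-1 choices of f and chord
    build the a-cyclic automaton B with m states in which, for b ≠ a,
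      (p,b,q) is a transition iff u_p b v_q ∈ S
    if L(B) ∩ W_m = S ∩ W_m and S ⊆ L(B) then return B
return an automaton recognizing S
```

It runs in polynomial time. Let $S_L\subseteq S\subseteq L$. Since $a^{f+n}\in S$, the range of $m$ includes $n$. At that value the target automaton is among those built, and it passes the test. So the output has $m\le n$ states, and its language satisfies the two conditions of Definition 8. It is therefore $L$. □

Almost no cyclic language is ordered in the sense of [15], for any order of the alphabet. In an ordered biRFSA, distinct states have distinct least incoming words, whereas here $b^2$ almost always reaches every state.

## 5 Existence of a sparse letter

We now turn to upper bounds. The first step counts with the regularity lemma, a method due to Erdős, Frankl and Rödl [8]. We apply it to products of transition matrices, which carry less information than the matrices themselves.

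A pair $(V,V')$ of sets of states is *$\beta$-regular* for $M$ if, for all $U\subseteq V$ and $U'\subseteq V'$ of relative size at least $\beta$, the densities of $M$ on $U\times U'$ and on $V\times V'$ differ by at most $\beta$. We use the directed, coloured form of Szemerédi's lemma [1,14]. For every $\beta>0$ and all large $n$, any $k$ Boolean matrices admit a partition of $Q$ into classes whose sizes differ by at most one, and whose number is bounded in terms of $\beta$ and $k$, such that all but a proportion $\beta$ of the ordered pairs of classes are $\beta$-regular for each matrix.

**Proposition 11** *For every $\alpha>0$, the automata in which every letter labels more than $\alpha n^2$ transitions are negligible.*

**PROOF.** Choose $\delta$ small in terms of $\alpha$, then $\beta$ small in terms of $\delta$, and take a regular partition. Let $D_c$ be the union of the blocks $V\times V'$ that are $\beta$-regular for $M_c$ and have density at least $2\beta$. We call $(D_c)_{c\in\Sigma}$ the *template*. There are $2^{o(n^2)}$ templates. Put $M''_c=M_c\cap D_c$ and $M'_c=M_c\setminus D_c$. Then $M'_c$ has at most $4\beta n^2$ ones.

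For a row position $\rho=(p,c)$ let $D(\rho)=pD_c$, and for a column position $\gamma=(b,q)$ let $D(\gamma)=D_bq$. Let $z(\gamma)$ be the number of row positions $\rho$ with $D(\rho)\cap D(\gamma)=\emptyset$, and let $g(\gamma)=\min(|D(\gamma)|,z(\gamma))$. Define $g(\rho)$ dually.

We first bound the number of languages with a given template. We have
$$IM_b=IM'_b\cup IM''_b,\qquad IM_{ucb}=(IM_{uc})M'_b\ \cup\ (IM_u)(M_cM''_b).$$
So the language is determined by $I$, $F$, the sets $IM''_b$, the matrices $M'_b$ and the products $M_cM''_b$. Apart from the products, these data take $O(h(4\beta))n^2$ bits. The entries of the products are indexed by the pairs $(\rho,\gamma)$.

Suppose that $D(\rho)$ and $D(\gamma)$ meet, where $\rho=(p,c)$, $\gamma=(b,q)$, and $p,q$ lie in the classes $V,V''$. Then there is a class $V'$ with $V\times V'\subseteq D_c$ and $V'\times V''\subseteq D_b$. By regularity, all but $\beta|V|$ states of $V$ have at least $\beta|V'|$ $c$-successors in $V'$. Each such set of successors has $b$-transitions to all but $\beta|V''|$ states of $V''$. So at most $2\beta n^2$ entries of this kind are zero in each product, and listing them takes $O(h(4\beta))n^2$ bits.

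Suppose that $D(\rho)$ and $D(\gamma)$ are disjoint. Then the entry equals that of $M'_cM''_b$. For a fixed $\gamma=(b,q)$, we may either write down these $z(\gamma)$ entries or write down the subset $M''_bq$ of $D(\gamma)$. This takes $g(\gamma)$ bits.

A template thus accounts for at most $2^{\sum_\gamma g(\gamma)+\delta n^2}$ languages, and dually. Outside a negligible set, both $\sum_\gamma g(\gamma)$ and $\sum_\rho g(\rho)$ are therefore at least $(k-1-2\delta)n^2$.

Let $xn=\max_\gamma g(\gamma)$. By duality we may assume that $g(\rho)\ge xn$ for some $\rho$. Then $xn$ column positions have $D(\gamma)$ disjoint from $D(\rho)$, so they have $g(\gamma)\le(1-x)n$. Hence $k-1-2\delta\le(k-x)x+x(1-x)$, that is,
$$(1-x)(k-1-2x)\le2\delta. \tag{1}$$
Since $k\ge3$, this gives $x\ge1-\sqrt\delta$.

View the template as a set of triples $(p,c,q)$. It misses at most $(1+2\delta)n^2$ triples. It misses a set $R\times U$, with $xn$ row positions and $xn$ states. It also misses a set $U'\times R'$, with $xn$ states and $xn$ column positions. These two sets must share at least $(2x^2-1-2\delta)n^2\ge(1-6\sqrt\delta)n^2$ triples.

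Let $R_c,R'_c$ be the parts of $R,R'$ with letter $c$. The number of shared triples is at most $\sum_c|R_c||R'_c|\le n\max_c|R_c|$. So some letter $a$ has $|R_a|\ge(1-6\sqrt\delta)n$. As $D_a$ misses $R_a\times U$, the matrix $M_a$ has at most $(7\sqrt\delta+4\beta)n^2\le\alpha n^2$ ones. □

## 6 Structure of saturated automata

**Definition 12** *An automaton is* periodic *if, for some letter $a$, the matrix $M_a$ is a permutation with at least two cycles, each cycle has exactly one initial state and exactly one final state, and every word with at least two occurrences of letters other than $a$ is accepted.*

We shall prove that, with few exceptions, a saturated automaton is cyclic or periodic.

Fix $\eta>0$ small in terms of $k$, then $\alpha>0$ so small that $\theta=h(\alpha)$ is much smaller than $\eta^2$. By Proposition 11, it is enough to fix a letter $a$ and to consider the saturated automata in which $K=M_a$ has at most $\alpha n^2$ ones. There are at most $2^{\theta n^2}$ such matrices.

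Let $\Gamma=\Sigma\setminus\{a\}$. The lines of $K$ are the *$a$-lines*, and the lines of the matrices $M_b$, $b\in\Gamma$, are the *$\Gamma$-lines*. The $\Gamma$-lines together with $I$ and $F$ are the *outer* lines. Every reachable set is a union of sets $\rho K^j$, where $\rho$ is an outer row and $j\ge0$. A set of states is *light* if it has fewer than $\eta n$ elements, and *heavy* otherwise. Let $s$ be the number of heavy $a$-lines.

In each proof below we *discard* some negligible sets of automata, together with their reverses. Lemmas 13 to 17, and their duals, hold for the automata that remain.

**Lemma 13** *There is a set $X$, with $|X|=O(s+1)$ and $|X|=O(\theta n)$, such that $K$ is a partial injection on $Q\setminus X$, and every $\Gamma$-row of a state outside $X$ meets every $\Gamma$-column of a state outside $X$. We have $s\le2|X|$. For a given $s$, there are at most $2^{sn+O(h(\eta)(s+1)n)}$ matrices $K$ up to renaming.*

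**PROOF.** A *clash* is a disjoint pair formed by a $\Gamma$-row $pM_b$ and a $\Gamma$-column $M_cq$. It *involves* $p$ and $q$. Take a largest family of clashes in which no two involve a common state. Let $t$ be its size and $X_1$ the set of states involved. We bound in two ways the number of saturated automata with given $K$ and $t$.

First, choose $t'=\min(t,\lfloor n/4\rfloor)$ of the clashes. For each of them, and each state $r$ involved in none of them, the entries $M_b(p,r)$ and $M_c(r,q)$ are not both 1. All these entries are distinct. This gives the bound
$$2^{N+2n}(kn)^{2t'}(3/4)^{t'n/2}\le2^{N+2n-\kappa tn}.$$

Second, choose $X_1$, $I$, $F$ and the $\Gamma$-lines of $X_1$, using $O((t+1)n)$ bits. By Lemma 3 and maximality, the complement of any other $\Gamma$-column is a union of $a$-rows and of some of the $O(t+1)$ rows already chosen. This gives the bound $2^{N-(k-1)d(K)n+O((t+1)n)}$.

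Put $e=1+t+\lceil d(K)\rceil$. A weighted geometric mean of the two bounds is at most $2^{N-\kappa en+O(n)}$. As there are at most $2^{\theta n^2}$ matrices $K$, we discard the automata with $e>C\theta n$.

Let $X$ be the union of $X_1$ and the set given by Lemma 4, so that $|X|=O(e)$. An $a$-line of a state outside $X$ has at most $|X|+1$ elements and is light. Hence $s\le2|X|$. The matrix $K$ is determined by a partial injection, $s$ heavy lines and $O(e)$ light lines. This leaves $2^{sn+O(h(\eta)en)}$ possibilities up to renaming.

Since $\eta$ is small, the automata with given $s,t,e$ recognize at most $2^{N+(s-\kappa e/2+O(1))n}$ languages. There are $O(e^2)$ pairs $(s,t)$ for each $e$. Summing, we may discard the automata with $e>C(s+1)$. □

**Lemma 14** *If $xK$ is heavy, then $M_bx$ is light for every $b\in\Gamma$.*

**PROOF.** Suppose that $xK$ and $M_bx$ are both heavy. Choose $K$, $X$, $I$, $F$, the $\Gamma$-lines of $X$, and then $x$, $b$ and $M_bx$. This takes $O(\theta n^2)$ bits.

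Let $p\in M_bx\setminus X$. By the dual of Lemma 3 and by Lemma 13, the complement of $pM_b$ is a union of $a$-columns and of some of $O(\theta n)$ chosen columns. None of the columns used contains $x$, and at most $(1-\eta)n$ $a$-columns avoid $x$. So $pM_b$ has at most $2^{(1-\eta)n+O(\theta n)}$ values. There are at most $2^{N-\eta^2n^2+O(\theta n^2)}$ such automata, and we discard them. □

A *source* is a nonempty outer row $\rho$ such that $\rho$ and $\rho K$ are both light. A *sink* is the dual notion for columns.

**Lemma 15** *There is a source.*

**PROOF.** Describing a light outer row saves at least $n/2$ bits. So we discard the automata with more than $C\theta n$ light outer rows.

Let $J\ge1$ be the least integer such that $|SK^J|\le|S|-\eta n/2$ for some $S\subseteq Q$, with $J=\infty$ if there is none. If $J$ is finite, the rows of $K^J$ have at most $2^{n-|S|}2^{|SK^J|}\le2^{n-\eta n/2}$ unions.

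Suppose there is no source. Then each set $\rho K^j$, with $\rho$ an outer row, is of one of three kinds:

1. a light outer row;
2. a union of rows of $K^J$;
3. a set $\tau K^i$ with $i<J$, where $\tau$ is heavy and is either an outer row or the image under $K$ of a light outer row.

Fix $b\in\Gamma$. Choose $K$, $I$, $F$ and the light outer rows, using $O(\theta n^2)$ bits. Call a state $q$ *special* if $M_bq$ is disjoint from some set of the third kind.

If at least $n/2$ states are not special, then by Lemma 3 each of their columns $M_bq$ has at most $2^{n-\eta n/2+O(\theta n)}$ values. This leaves $2^{N-\eta n^2/4+O(\theta n^2)}$ automata.

Otherwise, choose a set $Y$ of $\lfloor\eta n/4\rfloor$ special states, and all entries outside the columns $M_bq$ with $q\in Y$. Each set $\tau\setminus Y$ is now known. For $i<J$, the set $(\tau\setminus Y)K^i$ has more than $\eta n/4$ elements. There are $2^{o(n)}$ such sets, and each remaining column avoids one of them. This leaves $2^{N-\eta^2n^2/16+O(\theta n^2)}$ automata.

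We discard both families. □

**Lemma 16** *There is no heavy $a$-line. There is exactly one light outer row $\rho_0$ and exactly one light outer column $\gamma_0$.*

**PROOF.** Let there be $s_1$ heavy $a$-rows and $s_2$ heavy $a$-columns. By Lemma 14 and the dual of Lemma 15, the number of light outer columns is at least
$$\max(1,(k-1)s_1)\ge\max(1,2s_1)\ge s_1+1. \tag{2}$$
The dual bound holds for rows. So the number $\lambda$ of light outer lines is at least $\max(s+2,2s)$.

Suppose $\lambda\ge s+3$, and select $\lambda'=\max(s+3,2s)$ light outer lines. They cover at least $\lambda'n-\lambda'^2$ of the $N+2n$ entries outside $K$. By Lemma 13, the number of languages for a given $s$ is at most
$$2^{N+(s+2-\lambda')n+O(h(\eta)(s+1)n)}.$$
Since $\lambda'-s-2\ge(s+1)/4$, we discard these automata.

Now $\lambda=s+2$, so there are exactly $s_1+1$ light outer columns and $s_2+1$ light outer rows. By (2) and its dual, $s_1,s_2\le1$. In particular $|X|=O(1)$.

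The *frame* of an automaton consists of the positions of its heavy $a$-lines, the entries of $K$ outside them, and the positions and contents of its light outer lines. The other outer lines are called *free*. There are $2^{O(h(\eta)n)}$ frames up to renaming, and each leaves $N+O(1)$ entries open. Fill these entries with independent fair bits. An event is *rare* if it has probability at most $2^{-\kappa n}$ for every frame. As $\eta$ is small, rare events can be discarded. In particular we may assume:
$$\text{every free row meets every free column.} \tag{3}$$

Suppose that $xK$ is heavy. The light outer columns are then exactly the $\Gamma$-columns of $x$, so one of them, $M_bx$, is a sink. Take $p\in M_bx$. Then $Kp$ is light. The row $pM_b$ contains $x$, so it is not a source.

We claim that $pM_b$ is free. If $s_2=0$, the only light outer row is the source. If $s_2=1$, the light outer rows belong to the state with a heavy $a$-column, and this state is not $p$.

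By (3) and the dual of Lemma 3, the complement of $pM_b$ is a union of light outer columns and of $a$-columns avoiding $x$. Given $K$, some free row has this form with probability $O(n)2^{-|xK|}$. Since $xK$ is a uniform subset of $Q$, the total probability is $O(n)(3/4)^n$. This event is rare. Hence $s_1=0$, and dually $s_2=0$. □

From now on a frame consists of $K$ and the two lines $\rho_0,\gamma_0$, which are nonempty by Lemma 15.

**Lemma 17** *For every state $p$ and every $W\subseteq Q\setminus\{p\}$ with $|W|\le|X|+3$, some reachable set contains $p$, avoids $W$, and avoids a free column. Moreover, every singleton is an $a$-row or is $\rho_0$.*

**PROOF.** Since $|\Gamma|\ge2$, some letter of $\Gamma$ has only free rows. At least $n-1$ of its columns are free, and they are independent and uniform. As $|W|=O(1)$, it is rare that, for some $p$ and $W$, none of these columns contains $W$ and avoids $p$. Applying Lemma 3 to such a column proves the first assertion.

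By (3), the reachable set so obtained contains no free row. So one of the $n+1$ rows formed by $\rho_0$ and the $a$-rows contains $p$ and avoids $W$.

Suppose that $p$ lies in at most $|X|+2$ of these rows. Then one of them is $\{p\}$, since otherwise we could form $W$ by taking another element from each. This applies to every $p\notin X$, by Lemma 13. Only $|X|+1$ rows are then left to contain the states of $X$, so it applies to those states too. □

We can now prove the main result of this section.

**Proposition 18** *The saturated $n$-state automata that are neither cyclic nor periodic recognize at most $n^{2+o(1)}2^N$ languages. Those among them that have one initial state recognize at most $n^{1/2+o(1)}2^N$ languages.*

**PROOF.** Suppose that $K$ is not a permutation. By Lemma 17, $\rho_0$ is a singleton $\{i\}$ and all the other singletons are $a$-rows. So there are a permutation $\sigma$ and a state $r$ with $r\sigma=i$, $rK\ne\{i\}$, and $pK=\{p\sigma\}$ for $p\ne r$. By the dual of Lemma 17, at most one $a$-column is not a singleton. The column $Ki$ is empty if $i\notin rK$, and each $j\in rK\setminus\{i\}$ has two $a$-predecessors. Altogether there are three cases.

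- **(A)** $K$ is a permutation $\sigma$.
- **(B)** $K$ is $\sigma$ with one more transition $r\to j$. Here $\rho_0=\{i\}$ and $\gamma_0=\{j\sigma^{-1}\}$.
- **(C)** $K$ is $\sigma$ without the transition $r\to i$. Here $\rho_0=\{i\}$ and $\gamma_0=\{r\}$.

*Facts common to (A) and (B).* In both cases $K\supseteq\sigma$. Since $\sigma$ has $2^{o(n)}$ powers, we may discard a rare event and assume that $\rho\sigma^t$ meets every free column, for all free rows $\rho$ and all $t$.

If a set contains some such $\rho\sigma^t$, so does its image under any letter. For $a$ this is clear. For a letter of $\Gamma$, it holds because the set has at least two states and only one outer row is not free. Thus, if $I$ were free, every reachable set would meet every free column, contrary to Lemma 17. So $\rho_0=I$, and dually $\gamma_0=F$.

All $\Gamma$-lines are therefore free. Once a letter of $\Gamma$ has been read, the current set meets every free column. This has two consequences. First, a reachable set that avoids a free column has the form $IK^t$. Second, after another letter of $\Gamma$ the current set is $Q$ and remains $Q$, so the word is accepted.

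*Case (A).* Every cycle meets $I$, by Lemma 17. Suppose that a cycle $Z$ has two initial states. Let $K'$ be a matrix whose rows are the $|Z|$ rotations of $I\cap Z$ and the singletons outside $Z$. By Lemma 3, the complement of every $\Gamma$-column is a union of rows of $K'$. By Lemma 4, $d(K')\ge\kappa$, so this event is rare. Hence each cycle has exactly one initial state, and dually exactly one final state. The automaton is cyclic or periodic.

*Case (B).* Every state lies in some $IK^t$, so every cycle of $\sigma$ contains $i$ or $j$. If there is one cycle, the automaton is cyclic with a chord.

Otherwise, let $n_1$ and $n_2$ be the lengths of the cycles of $i$ and of $j$. Reversal exchanges the roles of the two cycles, so we may assume $n_1\le n_2$. We have
$$IK^t=\{i\sigma^t\}\cup\{j\sigma^{t-un_1}\mid1\le u\le t/n_1\}.$$
Suppose this set contains $j$. If $n_1=n_2$ or $t<2n_1$, then $n_1$ divides $t$ and the set contains $i$. Otherwise it contains $j\sigma^{n_1}$ or $j\sigma^{-n_1}$, and both differ from $j$. This contradicts Lemma 17 for $p=j$ and $W=\{i,j\sigma^{n_1},j\sigma^{-n_1}\}\setminus\{j\}$.

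*Case (C).* The graph of $K$ consists of a path from $i$ to $r$ and of cycles. Let $Z$ be the set of states on the cycles and let $z=|Z|$. For a given $z$ there are $O(n^2)2^{O(\sqrt z)}$ frames up to renaming, the factor $O(n^2)$ accounting for the positions of $\rho_0$ and $\gamma_0$.

If $z>0$, apply Lemma 17 to a state of $Z$. The sets $\rho_0K^t$ avoid $Z$, so there are a free row $\rho$, a free column $\gamma$ and an integer $t$ with $(\rho\cap Z)\sigma^t\cap\gamma=\emptyset$. This has probability at most $O(n^2)2^{o(z)}(3/4)^z$. Summing over frames, we discard the automata with $z>(\log n)^{3/2}$. There remain $n^{o(1)}$ matrices $K$ and $n^{2+o(1)}$ frames, each with $O(2^N)$ completions. This proves the first assertion.

With one initial state, $I$ is light, so $\rho_0=I$. There are $n^{1/2+o(1)}$ frames in which $\gamma_0$ is $F$, or is a column $M_bq$ with $q$ in $Z$ or among the first $\sqrt n$ states of the path. It remains to discard the frames in which $\gamma_0=M_bq$ and $q$ is further along the path.

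By the dual of Lemma 17 and by (3), some co-reachable set $M_vF$ contains $r$ and contains no free column. Here $F$ is free and $r$ has no $a$-successor, so $v$ begins with a letter of $\Gamma$. Since $M_bq$ is the only $\Gamma$-column that is not free, we have $v=bv'$ with $M_{v'}F=\{q\}$.

Take a shortest word $v'$ with $M_{v'}F=\{q\}$, and write $v'=a^tv''$ with $t$ maximal. Then $M_{v''}F$ contains a free column $\gamma$. Indeed, either $v''$ is empty, or $M_{v''}F=M_cT$ with $c\in\Gamma$ and $T$ nonempty and different from $\{q\}$.

Thus $K^t\gamma\subseteq\{q\}$, and the path continues for at least $t$ steps after $q$. Shifting forward by $t$ the states that precede $q$, we find $\lfloor\sqrt n\rfloor$ consecutive states of the path outside $\gamma$. The probability that some free column has such a gap is $O(n^2)2^{-\sqrt n}$. So these automata are negligible. □

## 7 Automata with one initial state

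**Theorem 19** *For every $k\ge3$,*
$$|\mathcal L^1_n|\sim2kn\,2^{(k-1)n^2}.$$
*Almost every language of $\mathcal L^1_n$ is a biRFSA language with a unique minimal NFA. The plain cyclic languages, which are polynomially identifiable from positive data, include almost all of $\mathcal L^1_n$.*

**PROOF.** Every language of $\mathcal L^1_n$ has a saturated $n$-state automaton with one initial state, and such an automaton is not periodic. By Proposition 18, all but $n^{1/2+o(1)}2^N$ of these languages are cyclic with $n$ states. Lemmas 7 and 9 and Proposition 10 give the result. □

In particular, the Vapnik–Chervonenkis dimension of $\mathcal L^1_n$, which Ishigami and Tani [10] placed between $(k-1)n^2$ and $kn^2$, is at most $(k-1)n^2+\log n+O(1)$.

## 8 Automata with several initial states

In a periodic automaton, no power of $a$ leads to a single state. The transitions can nevertheless be recovered from the language when the cycles have coprime lengths and are not too numerous. In this section we write $\ell=\log n$.

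**Lemma 20** $|\mathcal L_n|\ge2^{N+4\ell^2-O(\ell\log\ell)}$.

**PROOF.** Let $m=\lfloor2\ell-8\log\ell\rfloor$. The interval $[n/(4m),n/(2m)]$ contains $\Omega(n/\ell^2)$ primes. Choose $n_1,\dots,n_{m-1}$ independently among them, and put $n_m=n-\sum_{i<m}n_i\ge n/2$. If $n_1$ divides $n_m$, then it divides $n-n_2-\dots-n_{m-1}$, which has at most one prime factor above $\sqrt n$. The same holds for each $n_i$ with $i<m$. So the $m$ numbers are pairwise coprime with probability $1-o(1)$.

Let $a$ act as a permutation $\sigma$ with these cycle lengths. In cycle $i$, place one initial state, and one final state $f_i$ steps after it. Up to the order of the cycles, there are $2^{2m\ell-O(\ell\log\ell)}=2^{4\ell^2-O(\ell\log\ell)}$ choices of pairs $(n_i,f_i)$ with pairwise coprime lengths.

These choices give different languages $L\cap a^*$. Indeed, by the Chinese remainder theorem, the sets $f_i+n_i\mathbb Z$ are exactly the maximal arithmetic progressions contained in their union.

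Fix one choice. Call a set *transversal* if it has exactly one state in each cycle. The sets $I\sigma^i$ run through all transversals, and so do the sets $\sigma^jF$. The word $a^iba^j$ is rejected exactly when $M_b$ vanishes on $I\sigma^i\times\sigma^jF$. So $L$ determines $M_b$, among the matrices in which every zero lies in a product of two transversals on which the matrix vanishes. It suffices to prove that a uniform matrix has this property with probability $1-o(1)$.

Condition on $M_b(p,q)=0$, and expose row $p$ and column $q$. Let $\nu=\lfloor n/(10m)\rfloor$ and $r=m-1$. Except with probability $2^{-\Omega(n/m)}$, we can select $\nu$ states $p'$ with $M_b(p',q)=0$ in each of the $r$ cycles avoiding $p$, and $\nu$ states $q'$ with $M_b(p,q')=0$ in each of the $r$ cycles avoiding $q$. We need a zero $r\times r$ submatrix with one row or column from each of these $2r$ groups. The entries concerned are not yet exposed.

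Let $\mu$ be the expected number of such zero submatrices. Let $\Delta$ be the sum, over ordered pairs of candidates that share an entry, equal pairs included, of the probability that both are zero. Janson's inequality [11] bounds the probability that there is none by $\exp(-\mu^2/(2\Delta))$. Classifying the pairs by their numbers $i,j$ of common rows and columns, and using $ij\le r(i+j)/2$, we get
$$\frac{\Delta}{\mu^2}\le\sum_{i,j=1}^r\binom ri\binom rj\nu^{-i-j}2^{ij}\le\Big(\sum_{i\ge1}\big(r2^{r/2}/\nu\big)^i\Big)^2=O(\ell^{-4}).$$
So the failure probability is $o(n^{-2})$, and a union bound over $(p,q)$ ends the proof. □

**Theorem 21** *For every $k\ge3$,*
$$\log|\mathcal L_n|=(k-1)n^2+4\log^2n+O(\log n\log\log n).$$
*Moreover:*

1. *Almost every language of $\mathcal L_n$ is recognized by an $n$-state periodic automaton with $(2+o(1))\log n$ cycles.*
2. *For almost every language of $\mathcal L_n$, the canonical RFSA and the minimal DFA have $n^{\Theta(\log n)}$ states. In particular the language is not biRFSA.*
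3. *A family that has characteristic samples of polynomial length contains a vanishing proportion of $\mathcal L_n$, even if the samples may contain negative examples and the running time is unrestricted.*

**PROOF.** Consider the saturated periodic automata with $m$ cycles. Up to renaming, there are at most $kn^{2m}$ choices of $a$, $\sigma=M_a$, $I$ and $F$. The automata in which some $M_b$ is the all-one matrix are negligible. In the others, adding a missing $b$-transition adds a word to the language, and this word must have the form $a^iba^j$. So $M_b$ vanishes on the $m\times m$ block $I\sigma^i\times\sigma^jF$.

The order of $\sigma$ is at most $n^m$, so there are at most $n^{2m}$ such blocks. The number of languages is therefore at most
$$k\,n^{4m}2^{N-m^2}=k\,2^{N+4\ell^2-(m-2\ell)^2}.$$
Summing over $m$, and using Proposition 18 and Lemma 20, we obtain the estimate of $|\mathcal L_n|$ and statement 1.

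Fix $0<\delta<1$ and put $B=n^{(2-\delta)\ell}$. Among the languages with $m=(2+o(1))\ell$ cycles, the number that miss some word $a^iba^j$ with $b\ne a$ and $i\le B$ is at most
$$\sum_m k^2n^{2m}(B+1)n^m2^{N-m^2}=2^{N+(4-\delta+o(1))\ell^2}=o(|\mathcal L_n|).$$
So almost every $L$ misses some word $a^iba^j$, but misses none with $i\le B$.

For such an $L$, the sequence $R_i=(a^i)^{-1}L$ is purely periodic. Let $P$ be its least period, so that it takes $P$ distinct values. If $a^iba^j\notin L$, then $a^{i\bmod P}ba^j\notin L$. Hence $P>B$.

Each $R_i$ is nonempty and, by periodicity, misses a word containing $b$. The residual of a word outside $a^*$ contains all such words. So the only residuals that can be included in $R_i$ are the $R_{i'}$. But an inclusion $R_{i'}\subseteq R_{i'+d}$ implies
$$R_{i'}\subseteq R_{i'+d}\subseteq\dots\subseteq R_{i'+Pd}=R_{i'},$$
so it is an equality. Thus every $R_i$ is prime, and $L$ has more than $B$ prime residuals. It has at most $1+kn^{2m}$ residuals in all, namely $\Sigma^*$ and those of the words $a^i$ and $a^iba^j$. The canonical RFSA of a biRFSA language of $\mathcal L_n$ has at most $n$ states, so statement 2 follows.

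Finally, two different languages of an identifiable family must disagree on a word of their characteristic samples. Otherwise the union of the two samples would force the algorithm to output both. So, for large $n$, the members of the family in $\mathcal L_n$ are distinguished by their words of length at most $B$. But the languages considered above contain every word of length at most $B$ outside $a^*$, and they leave only $2^{O(\ell^2)}$ possibilities for $a$ and $L\cap a^*$. This proves statement 3. □

## 9 Conclusion and Prospects

Over at least three letters, the biRFSA condition holds for almost all languages of NFAs with one initial state, and almost all these languages can be identified from $O(n^2)$ positive examples of linear length. Both facts depend on the convention on initial states. Along the chain $\mathcal L^1_n\subseteq\mathcal L_n\subseteq\mathcal L^1_{n+1}\subseteq\cdots$, the proportion of biRFSA languages is alternately close to 1 and close to 0.

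We have not settled the case of two letters. The hypothesis $k\ge3$ is used in inequality (1), in Lemma 17, and most seriously in inequality (2). With two letters, a heavy $a$-row brings $n$ free entries and Lemma 14 removes only $n$, so our count does not exclude such rows. We do not know whether $|\mathcal L^1_n|\sim4n\,2^{n^2}$ for $k=2$.

Another problem is left by Theorem 21. Its proof shows that identifying a positive proportion of $\mathcal L_n$ requires examples of length $n^{(2-o(1))\log n}$. It remains to decide whether almost all of $\mathcal L_n$ can be identified from positive samples of quasi-polynomial size.
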